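# ABSOLUTE RETRACTS, CLOSEDNESS AND A DICHOTOMY FOR PARETO SETS OF CONVEX VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper deals with the topology of Pareto sets in Hausdorff locally convex spaces ordered by a closed pointed convex cone. First, we prove that the Pareto set of every nonempty metrizable compact convex set is an absolute retract, whether or not it is closed. It is closed exactly when it is a retract of the convex set. Second, we prove a dichotomy in reflexive Banach spaces. If the cone has a bounded base, every nonempty Pareto set of a closed convex set is an absolute retract in the norm topology. Otherwise, every compact metric space occurs as a relatively open and closed part of the Pareto set of some bounded closed convex set. Third, in the metrizable compact case the closure of the Pareto set is path connected, but it can retract onto any prescribed Peano continuum. With four objectives, the weak Pareto set of a compact convex set can fail to be contractible.

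**KEYWORDS:** Vector optimization; Pareto set; Closedness; Absolute retract; Bounded base; Locally convex spaces.

**AMS Subject Classification:** 90C29, 54C55, 46B40, 52A07

## 1. Introduction

Closedness, connectedness and contractibility are the basic structural questions about the optimal sets of a vector optimization problem. Su and Hang [14] considered the first of them for ideal, Pareto, proper and weak solutions in Hausdorff locally convex spaces. Closedness, however, can fail already for the Pareto set of a compact convex set in $\mathbb R^3$ (see, e.g., [8]). This raises two questions: what structure does a Pareto set have when it is not closed, and what happens to that structure on passing to the closure?

Several partial answers are available. Arrow, Barankin and Blackwell [1] proved the density of the points supported by strictly positive weights; Peleg [13] showed that a nonempty Pareto set of a closed convex set in $\mathbb R^m$ is contractible and, *if closed*, is a retract of a convex set; Luc [10] and Zheng [15] obtained infinite-dimensional contractibility theorems under supplementary assumptions; Makarov and Rachkovski [11] proved arcwise connectedness for compact convex sets when the cone admits a strictly positive functional. In the opposite direction, Daniilidis, De Bernardi and Miglierina [5] found a weakly compact convex subset of $\ell_2$ with an isolated Pareto point.

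To our knowledge, neither the local topology of nonclosed Pareto sets in locally convex spaces nor the class of cones that guarantee connected Pareto sets has been determined. For a closed pointed convex cone we prove the following.

- The Pareto set of a nonempty metrizable compact convex set is an absolute retract. No base, interior point or closedness of the Pareto set is required (Theorem 3.3 and Corollary 3.4).
- In a reflexive Banach space, all nonempty bounded closed convex sets have connected Pareto sets if and only if the cone has a bounded base. With such a base these Pareto sets are absolute retracts. Without one, any compact metric space occurs as an open and closed part of one of them (Theorem 3.7).
- For metrizable compact convex sets, the closure of the Pareto set is path connected. The points added by the closure can form any nondegenerate Peano continuum with one point removed (Theorems 3.8 and 3.9).

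Section 2 fixes the notation and collects the tools. Section 3 contains these results, together with their counterparts for proper and weak Pareto sets. Section 4 concludes.

## 2. Preliminaries

In what follows, $Y$ is a real Hausdorff locally convex space and $C\neq\{0\}$ is a closed convex cone with $C\cap(-C)=\{0\}$. We write $a\le b$ if $b-a\in C$, and put
$$C^+=\{f\in Y^*: f\ge 0 \text{ on } C\}.$$
By the separation theorem, $y\in C$ if and only if $f(y)\ge0$ for all $f\in C^+$. Hence $C^+$ separates points, and every $c\in C\setminus\{0\}$ has $f(c)>0$ for some $f\in C^+$. A functional in $Y^*$ is *strictly positive* if it is positive on all of $C\setminus\{0\}$.

The cone has a *bounded base* if $C=\{tb:t\ge0,\ b\in B\}$ for a bounded convex set $B$ with $0\notin\operatorname{cl}B$. In that case some $f\in C^+$ satisfies $f\ge1$ on $B$. In a normed space, a bounded base exists if and only if some $f\in Y^*$ satisfies $f(c)\ge\|c\|$ on $C$.

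For $A\subset Y$ and $y\in A$, put $A_y=A\cap(y-C)$.

**Definition 2.1.** ([9]) Let $x\in A$. We write

(i) $x\in PMin(A|C)$ if $A_x=\{x\}$;

(ii) $x\in PrMin(A|C)$ if there is a convex cone $\widetilde C\ne Y$ with $C\setminus\{0\}\subset\operatorname{int}\widetilde C$ such that no $a\in A$ satisfies $x-a\in\widetilde C\setminus(-\widetilde C)$;

(iii) $x\in WMin(A|C)$ if $A\cap(x-\operatorname{int}C)=\emptyset$, where $\operatorname{int}C\neq\emptyset$ is assumed.

These are the *Pareto*, *proper Pareto* and *weak Pareto* sets. One has $PrMin(A|C)\subset PMin(A|C)$. For a problem with objective $F:D\rightrightarrows Y$, the Pareto solution set is
$$PS_{\min}(D,F,C)=\{x\in D:F(x)\cap PMin(F(D)|C)\ne\emptyset\}.$$

**Definition 2.2.** ([4]) A nonempty space $M$ is an *absolute extensor* if every continuous map into $M$ from a closed subset of a metric space extends continuously to the whole metric space. A metrizable absolute extensor is an *absolute retract*.

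An absolute extensor is path connected and has trivial homotopy groups. An absolute retract is contractible and locally contractible. A *Peano continuum* is a compact, connected and locally connected metric space.

**Proposition 2.3.** *The following assertions are known.*

(i) *(Dugundji [6]) Let $Z$ be a nonempty closed subset of a metric space $W$. Every continuous $g:Z\to Y$ has a continuous extension $u:W\to\operatorname{conv}g(Z)$ which, on $W\setminus Z$, has the form $\sum_j\lambda_j(\cdot)g(z_j)$ for points $z_j\in Z$ and a locally finite partition of unity $(\lambda_j)$.*

(ii) *(Eberlein–Šmulian; Bessaga and Pełczyński [2]) If a set of unit vectors in a reflexive Banach space has $0$ in its weak closure, then it contains a weakly null basic sequence.*

(iii) *(Bing [3]) Every Peano continuum has a compatible geodesic metric.*

**Lemma 2.4.** *If $A\subset Y$ is compact and metrizable, there are $f_1,f_2,\ldots\in C^+$, with $|f_n|\le1$ on $A$, such that for $a,b\in A$,*
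$$a\le b\iff f_n(a)\le f_n(b)\ \text{ for all } n.$$
*In particular, the $f_n$ separate the points of $A$.*

*Proof.* The set $\{(a,b)\in A\times A:a\not\le b\}$ is Lindelöf. It is covered by the open sets $\{(a,b):f(a)>f(b)\}$ with $f\in C^+$. Take a countable subcover and rescale the functionals. □

**Definition 2.5.** A nonempty convex set $A\subset Y$ is *$C$-controlled* if there is a linear functional $f$ on $\operatorname{span}A$, continuous on $A$, with the following properties.

(H1) Each $A_y$, $y\in A$, is weakly compact, and $m(y):=\inf f(A_y)$ is finite and lower semicontinuous on $A$.

(H2) For each neighborhood $V$ of $0$ there is $\delta>0$ such that $a,b\in A$, $a\le b$ and $f(b-a)<\delta$ imply $b-a\in V$.

## 3. Topological structure of the sets $PMin(A|C)$, $PrMin(A|C)$ and $WMin(A|C)$

We begin by checking Definition 2.5 in the cases of interest.

**Proposition 3.1.** *A nonempty convex set $A\subset Y$ is $C$-controlled in each of the following cases.*

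(a) *$A$ is compact and metrizable.*

(b) *$A$ is compact and $C$ admits a strictly positive functional.*

(c) *$A$ is weakly compact and $C$ has a bounded base.*

(d) *$Y$ is a reflexive Banach space, $C$ has a bounded base, $A$ is closed and $PMin(A|C)\neq\emptyset$.*

*Proof.* In case (a), take $f=\sum_n2^{-n}f_n$ with $f_n$ from Lemma 2.4. The series converges on $\operatorname{span}A$, and uniformly on $A$. In case (b), take a strictly positive $f$. In cases (c) and (d), take $f\in C^+$ with $f\ge1$ on a bounded base $B$. In every case $f$ is weakly continuous on $A$.

We first verify (H2). In cases (a) and (b), let $V$ be open. The continuous function $f(b)-f(a)$ is positive on the compact set $\{(a,b)\in A\times A:b-a\in C\setminus V\}$, so it has a positive lower bound there. In cases (c) and (d), if $a\le b$ then $b-a\in tB$ for some $0\le t\le f(b-a)$, and (H2) follows because $B$ is bounded.

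We next verify (H1). In cases (a)–(c), $A$ is weakly compact and $C$ is weakly closed. Thus $A_y$ is weakly compact and $m(y)$ is attained. The set $\{y\in A:m(y)\le s\}$ is the projection of the weakly compact set
$$\{(y,a)\in A\times A:a\le y,\ f(a)\le s\},$$
and is therefore closed.

In case (d), we may assume that $f(c)\ge\|c\|$ on $C$. We claim that if $(y_k)\subset A$ is bounded and $a_k\in A_{y_k}$, then $(a_k)$ is bounded. Otherwise, along a subsequence, $t_k:=f(y_k-a_k)\to\infty$ and the bounded sequence $(y_k-a_k)/t_k$ converges weakly to some $c\in C$ with $f(c)=1$. For $x\in PMin(A|C)$, the points $(1-1/t_k)x+a_k/t_k$ of $A$ then converge weakly to $x-c$. So $x-c\in A$, a contradiction.

By the claim, each $A_y$ is weakly compact. If $y_k\to y$ and $a_k\in A_{y_k}$ attains $m(y_k)$, then every subsequence of $(a_k)$ has a further subsequence converging weakly to a point of $A_y$. Hence $m(y)\le\liminf_k m(y_k)$. □

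The mapping $y\mapsto A_y$ need not be lower semicontinuous on $A$. We avoid this difficulty by working on polytopes, that is, convex hulls of finite sets. Call a continuous map $u:\Omega\to A$ *locally polytopal* if each point of $\Omega$ has a neighborhood whose image lies in a polytope contained in $A$.

**Lemma 3.2.** *Let $A$ be $C$-controlled, $\Omega$ a metric space, $u:\Omega\to A$ locally polytopal and $\delta>0$. There is a locally polytopal $u':\Omega\to A$ such that, for all $w\in\Omega$,*
$$u'(w)\le u(w)\qquad\text{and}\qquad f(u'(w)-a)<\delta\quad\forall\,a\in A_{u'(w)}.$$

*Proof.* Fix $w_0\in\Omega$ and put $y_0=u(w_0)$. Let $P\subset A$ be a polytope containing $u(w)$ for all $w$ near $w_0$. Choose $a_0\in A_{y_0}$ and $\theta\in(0,1)$ with
$$f((1-\theta)a_0+\theta y_0)<m(y_0)+\delta.$$
Within its affine hull, $P$ is defined by finitely many linear inequalities. Therefore
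$$p(w):=y_0+\theta^{-1}(u(w)-y_0)\in P$$
for $w$ near $w_0$. For such $w$, define
$$u^{w_0}(w):=u(w)-(1-\theta)(y_0-a_0)=(1-\theta)a_0+\theta p(w).$$
This map is continuous and takes its values in the polytope $\operatorname{conv}(P\cup\{a_0\})\subset A$. Since $m\circ u$ is lower semicontinuous, there is an open neighborhood $O_{w_0}$ of $w_0$ on which
$$u^{w_0}(w)\le u(w),\qquad f(u^{w_0}(w))<m(u(w))+\delta. \tag{3.1}$$

Take a locally finite partition of unity $(\mu_j)$ with $\operatorname{supp}\mu_j\subset O_{w_j}$, and put $u'=\sum_j\mu_ju^{w_j}$. Then $u'$ is locally polytopal. It satisfies (3.1), because both conditions are preserved by convex combinations. Finally, if $a\in A_{u'(w)}$, then $a\in A_{u(w)}$, and so
$$f(a)\ge m(u(w))>f(u'(w))-\delta.\qquad\square$$

**Theorem 3.3.** *If $A$ is $C$-controlled, then $PMin(A|C)$ is an absolute extensor. In particular, this holds in each of the cases (a)–(d) of Proposition 3.1.*

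*Proof.* *Step 1.* We show that for every locally polytopal $u:\Omega\to A$ on a metric space there is a continuous $v:\Omega\to PMin(A|C)$ with $v\le u$.

Starting from $u_0=u$, Lemma 3.2 gives locally polytopal maps $u_k\le u_{k-1}$ such that
$$f(u_k(w)-a)<1/k\qquad\forall\,w\in\Omega,\ a\in A_{u_k(w)}. \tag{3.2}$$
For fixed $w$, the sets $A_{u_k(w)}$ are nonempty, weakly compact and decreasing. Choose $v(w)$ in their intersection. By (3.2) and (H2), $u_k\to v$ uniformly on $\Omega$, so $v$ is continuous.

If $a\in A$ and $a\le v(w)$, then $a$ lies in the same intersection. Hence $u_k(w)\to a$, and $a=v(w)$. Thus $v(w)\in PMin(A|C)$. Taking $\Omega$ to be a point shows that $PMin(A|C)\ne\emptyset$.

*Step 2.* Let $Z$ be a nonempty closed subset of a metric space $W$, and let $g:Z\to PMin(A|C)$ be continuous. The extension $u:W\to A$ of Proposition 2.3(i) is locally polytopal on $\Omega=W\setminus Z$. Take $v$ on $\Omega$ as in Step 1, and put $v=g$ on $Z$.

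It remains to consider a sequence $w_j\in\Omega$ converging to some $z\in Z$. We have $u(w_j)\to g(z)$ and
$$f(u(w_j)-v(w_j))\le f(u(w_j))-m(u(w_j)).$$
By (H1), the upper limit of the right-hand side is at most $f(g(z))-m(g(z))$. This number is zero because $A_{g(z)}=\{g(z)\}$. By (H2), $u(w_j)-v(w_j)\to0$, so $v(w_j)\to g(z)$. Therefore $v$ is a continuous extension of $g$. □

**Corollary 3.4.** *Let $A$ be $C$-controlled and metrizable, for instance a nonempty metrizable compact convex set.*

(i) *$PMin(A|C)$ is an absolute retract, hence contractible and locally contractible.*

(ii) *$PMin(A|C)$ is closed in $A$ if and only if it is a retract of $A$.*

(iii) *Let $D$ be compact and let $F:D\to Y$ be single-valued and continuous, with $F(D)+C=A+C$. If $F$ is injective on $PS_{\min}(D,F,C)$, then this solution set is an absolute retract.*

*Proof.* Assertion (i) is immediate. For (ii), a retract of a Hausdorff space is closed. Conversely, if $PMin(A|C)$ is closed, its identity map extends over $A$.

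For (iii), note that $PMin(S|C)=PMin(S+C|C)$ for every $S\subset Y$. Hence $PMin(F(D)|C)=PMin(A|C)$. The map $F$ is closed, and so is its restriction from the full preimage of this set onto the set. A closed continuous bijection is a homeomorphism. □

**Remark 3.5.** For set-valued objectives it is the optimal values, not the solutions, that have a regular structure. Indeed, a Peano continuum $K\subset\mathbb R^k$ is the image of a continuous map $\kappa$ on $[0,1]$, by the Hahn–Mazurkiewicz theorem. Let $F:D\rightrightarrows\mathbb R^2$, with $D=\operatorname{conv}K$, have the compact convex graph
$$\operatorname{conv}\{(\kappa(p),p,(1-p)^2):0\le p\le1\}.$$
Its Pareto values are the points $(p,(1-p)^2)$. They are extreme in $F(D)$, so $PS_{\min}(D,F,\mathbb R^2_+)=K$.

The next result treats proper Pareto points.

**Theorem 3.6.** *Let $Y$ be normed, let $A\subset Y$ be nonempty, compact and convex, and let $C$ admit a strictly positive functional $f_0$. Then every set $M$ with $PrMin(A|C)\subset M\subset PMin(A|C)$ is an absolute retract.*

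*Proof.* Take $(f_n)$ from Lemma 2.4, scaled down so that also $\|f_n\|\le1$. The function
$$\varphi(a)=\sum_{n\ge1}2^{-n}\exp f_n(a) \tag{3.3}$$
is continuous and strictly convex on $A$. For $y\in A$ and $t>0$, let $R(y,t)$ be the unique minimizer over $A$ of
$$a\mapsto t\big(f_0(a)+\varphi(a)\big)+\sum_{n\ge1}2^{-n}\max\{f_n(a-y),0\}^2.$$
By compactness and uniqueness, $R$ is continuous.

The derivative of this function at $R(y,t)$ has the form $g=tf_0+\sum_nc_nf_n$, where $c_n\ge0$ and $\sum_nc_n<\infty$. Thus $g$ is strictly positive and $R(y,t)$ minimizes $g$ on $A$. Using $\widetilde C=\{g>0\}\cup\{0\}$ in Definition 2.1, we obtain $R(y,t)\in PrMin(A|C)$.

Let $y\to x\in PMin(A|C)$ and $t\to0$. Comparison with $a=y$ gives
$$\sum_{n\ge1}2^{-n}\max\{f_n(R(y,t)-y),0\}^2\to0.$$
By Lemma 2.4, every cluster point of $R(y,t)$ belongs to $A_x=\{x\}$. Hence $R(y,t)\to x$.

Now let $Z$ be a nonempty closed subset of a metric space $W$. Extend a given continuous map $Z\to M$ to $u:W\to A$ by Proposition 2.3(i). Replacing $u(w)$ by $R(u(w),\operatorname{dist}(w,Z))$ for $w\notin Z$ gives a continuous extension with values in $M$. □

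We now show that, in reflexive spaces, the bounded base in Proposition 3.1 is exactly the right assumption.

**Theorem 3.7.** *Let $Y$ be a reflexive Banach space with its norm topology.*

(i) *If $C$ has a bounded base, then $PMin(A|C)$ is empty or an absolute retract for every closed convex $A\subset Y$.*

(ii) *If $C$ has no bounded base, then for every nonempty compact metric space $K$ there is a bounded closed convex $A\subset Y$ such that $PMin(A|C)$ has a relatively open and closed subset homeomorphic to $K$.*

*Consequently, all nonempty bounded closed convex subsets of $Y$ have connected Pareto sets if and only if $C$ has a bounded base.*

*Proof.* Case (i) follows from Theorem 3.3. The last assertion follows from (i), and from (ii) with $K$ a two-point space. We prove (ii) in four steps.

*Step 1: a weakly null sequence in $C$.* Let $S=\{c\in C:\|c\|=1\}$. Suppose that the weak closure of $S$ misses $0$. This closure is then a weakly compact subset of $C\setminus\{0\}$, so it is covered by finitely many sets $\{f>0\}$ with $f\in C^+$. The sum of these functionals has a positive lower bound on $S$, which gives a bounded base, contrary to the assumption.

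By Proposition 2.3(ii), $S$ therefore contains a weakly null basic sequence $(c_n)_{n\ge1}$. In particular, $\dim Y=\infty$.

*Step 2: an embedding of $K$.* Choose $y_0\in C$ and $h_0\in C^+$ with $h_0(y_0)=1$. We extend this pair to a biorthogonal system $(y_i,h_i)_{i\ge0}$ with $h_i\in C^+-C^+$. Given the pairs with $i<k$, take $0\ne y_k\in\bigcap_{i<k}\ker h_i$ and $h\in C^+-C^+$ with $h(y_k)=1$. Then put
$$h_k=h-\sum_{i<k}h(y_i)h_i.$$

For $i\ge1$, write $h_i=p_i-q_i$ with $p_i,q_i\in C^+$, and choose $\delta_i>0$ so that
$$\sum_{i\ge1}\delta_i\,(1+\|y_i\|+\|p_i\|+\|q_i\|)<\infty.$$
Every compact metric space embeds in the Hilbert cube. We may thus assume that $K\subset\prod_{i\ge1}[0,\delta_i]\subset\ell_2$, and we denote the $\ell_2$ norm by $|\cdot|$.

Put $G=h_0+2\sum_{i\ge1}\delta_ip_i$. For $a\in K$, put
$$g_a=G-2\sum_{i\ge1}a_ih_i=h_0+2\sum_{i\ge1}(\delta_i-a_i)p_i+2\sum_{i\ge1}a_iq_i\in C^+.$$
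On $C$, all the $g_a$ are bounded above by the single functional $h_0+2\sum_i\delta_i(p_i+q_i)\in Y^*$. Passing to a subsequence of $(c_n)$, we may assume that
$$0\le g_a(c_n)\le8^{-n}\qquad\forall\,a\in K,\ n\ge1. \tag{3.4}$$

Since $G(y_0)\ge1$, we can define a continuous map $j:K\to Y$ by
$$j(b)=\sum_{i\ge1}b_iy_i+\tau(b)y_0,$$
where the scalar $\tau(b)$ is determined by $G(j(b))=|b|^2$. We have $h_i(j(b))=b_i$ for $i\ge1$. Hence $j$ is an embedding, and $g_a(j(b))=|b|^2-2\langle a,b\rangle$. It follows that
$$g_a(j(b)-j(a))=|a-b|^2\qquad\forall\,a,b\in K. \tag{3.5}$$

*Step 3: the convex set.* Let $\mathcal P(K)$ be the set of Borel probability measures on $K$ with the weak* topology. Put
$$\beta(\mu)=\min_{a\in K}\int_K|a-b|^2\,d\mu(b),\qquad r=\max_{b\in K}\|j(b)\|.$$
The function $\beta$ is continuous and concave, and it vanishes exactly at the Dirac measures.

Consider the pairs $(\mu,w)$ in which $\mu\in\mathcal P(K)$, the vector $w=\sum_ns_nc_n$ lies in the closed span of $(c_n)$, and
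$$\|w\|\le2r+1,\qquad 0\le s_n\le2^n\beta(\mu)\quad\forall\,n. \tag{3.6}$$
The coefficient functionals of a basic sequence are continuous. These pairs therefore form a convex set which is compact in the product of the weak* and weak topologies. Let $A$ be its image under the affine map
$$(\mu,w)\mapsto\int_Kj\,d\mu-w.$$
Then $A$ is convex and weakly compact, hence bounded and closed. It contains $j(K)$.

*Step 4: the Pareto points.* Let $x\in A$ be represented by $(\mu,w)$, and let $a\in K$. By (3.4)–(3.6),
$$g_a(x-j(a))\ge\int_K|a-b|^2d\mu(b)-\beta(\mu)\sum_{n\ge1}4^{-n}\ge\frac23\int_K|a-b|^2d\mu(b).$$
If $x\le j(a)$, the left-hand side is nonpositive. Then $\mu$ is the Dirac measure at $a$, so $w=0$ and $x=j(a)$. Hence $j(K)\subset PMin(A|C)$.

Now let $x\in PMin(A|C)\setminus j(K)$ be represented by $(\mu,w)$. Then $\beta(\mu)>0$. Since $s_n\to0$, we have $s_n<2^n\beta(\mu)$ for some $n$. If $\|w\|<2r+1$, we could increase this $s_n$ slightly while keeping (3.6). This would give $x-tc_n\in A$ for some $t>0$, which is impossible. Thus $\|w\|=2r+1$, and so $\|x\|\ge r+1$. We conclude that
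$$j(K)=PMin(A|C)\cap\{\|x\|\le r\}=PMin(A|C)\cap\{\|x\|<r+1\}.$$
This set is both closed and open in $PMin(A|C)$. □

Case (ii) includes the usual positive cones of $\ell_p$ and $L_p[0,1]$ for $1<p<\infty$. The set $A$ constructed above is separable and weakly compact, hence weakly metrizable. By Corollary 3.4, the same Pareto set is therefore an absolute retract in the weak topology.

We turn to the closure of the Pareto set. One property always survives.

**Theorem 3.8.** *If $A$ is a nonempty metrizable compact convex set, then $\operatorname{cl}PMin(A|C)$ is path connected.*

*Proof.* Take $(f_n)$ from Lemma 2.4 and $\varphi$ from (3.3), and put $|d|^2=\sum_n2^{-n}f_n(d)^2$. Then $|a-b|$ is a compatible metric on $A$, bounded by $2$, and $0<\varphi<3$ on $A$.

For $y\in A$, let $r(y)$ minimize $\varphi$ on $A_y$. Since $\varphi$ is strictly increasing for the order, $r(y)$ is a Pareto point. The second derivative of $\exp$ exceeds $1/3$ on $[-1,1]$, so Taylor's formula and the optimality of $r(y)$ give
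$$|a-r(y)|^2\le6\big(\varphi(a)-\varphi(r(y))\big)\qquad\forall\,a\in A_y. \tag{3.7}$$

Fix Pareto points $x,x'$, and put
$$y_t=(1-t)x+tx',\qquad r_t=r(y_t),\qquad v(t)=\varphi(r_t).$$
Then $r_0=x$ and $r_1=x'$. The function $v$ is convex, and it is lower semicontinuous by compactness. Hence it is continuous on $[0,1]$.

Let $0\le s<t\le1/2$ and $\lambda=(t-s)/(1-s)\le2(t-s)$. The point $a=(1-\lambda)r_s+\lambda x'$ belongs to $A_{y_t}$ and satisfies
$$|a-r_s|\le4(t-s),\qquad\varphi(a)\le v(s)+6(t-s).$$
Put $\tau(t)=7t-v(t)$. Since $v(t)\le\varphi(a)$, we have $\tau(t)-\tau(s)\ge t-s$. Together with (3.7), this yields
$$|r_s-r_t|^2\le32(t-s)^2+12(\tau(t)-\tau(s))\le28(\tau(t)-\tau(s)).$$
Moreover, $\tau(1/2)-\tau(0)<7$. Parametrized by $\tau$, the first half of the path $t\mapsto r_t$ is thus $\frac12$-Hölder with an absolute constant, on an interval of length less than $7$. Exchanging $x$ and $x'$ gives the same bound for the second half.

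Consequently, all pairs of Pareto points are joined within $PMin(A|C)$ by paths from one equicontinuous family. By the Arzelà–Ascoli theorem, any two points of the closure are joined by a path in the closure. □

In contrast, contractibility can be lost as badly as one likes. Below, $\mathbb R^{\mathbb N}$ has the product topology.

**Theorem 3.9.** *Let $K$ be a Peano continuum with more than one point, and let $o\in K$. For $Y=\mathbb R^{\mathbb N}$ and $C=\mathbb R^{\mathbb N}_+$, there is a compact convex $A\subset Y$ such that $\operatorname{cl}PMin(A|C)$ retracts onto a homeomorphic copy of $K$ and, under this identification,*
$$\operatorname{cl}PMin(A|C)\setminus PMin(A|C)=K\setminus\{o\}.$$
*If $K$ is a finite connected simplicial complex in $\mathbb R^k$, one can take $Y=\mathbb R^{k+3}$ and $C=\mathbb R^{k+3}_+$.*

*Proof.* *Step 1: monotone coordinates on $K$.* Give $K$ a geodesic metric $d$, using Proposition 2.3(iii). Choose countably many $1$-Lipschitz functions $(e_i)_{i\in I}$ that vanish at $o$, separate points, and include $e_0=0$. For a complex in $\mathbb R^k$, use the induced length metric and the translated coordinate functions, so that $I=\{0,\ldots,k\}$.

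The functions $z_i=2d(o,\cdot)+e_i$ define an embedding $z:K\to[0,R]^I$, where $R=3\operatorname{diam}K$ and $z(o)=0$. Along a unit-speed geodesic starting at $o$, all difference quotients of each $z_i$ lie in $[1,3]$.

Let $\gamma_n:[0,L_n]\to K$, with $L_n>0$, be unit-speed geodesics from $o$ such that every point of $K$ is a cluster point of $(\gamma_n(L_n))_n$. Let $\zeta_n$ be the piecewise affine interpolant of $z\circ\gamma_n$ on a finite partition of mesh at most $1/n$. In each coordinate, $\zeta_n$ has slopes in $[1,3]$ and differs from $z\circ\gamma_n$ by at most $3/n$.

*Step 2: the convex set.* Put
$$\Pi=\{(p,(1-p)^2):0\le p\le1\},\qquad\Delta=\operatorname{conv}\Pi,\qquad x_\infty=(0,1), \tag{3.8}$$
and
$$\ell_n(p,q)=\Big(p-\frac1{2n+1}\Big)\Big(\frac1{2n}-p\Big)+(1-p)^2-q.$$
The quadratic terms cancel, so $\ell_n$ is affine. It is strictly decreasing in both variables. The caps $\Delta_n=\Delta\cap\{\ell_n\ge0\}$ lie over the disjoint intervals $[\frac1{2n+1},\frac1{2n}]$ and converge to $x_\infty$. Let $\varepsilon_n=\max_\Delta\ell_n>0$.

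Let $\theta_n:[0,\varepsilon_n]\to[0,L_n]$ be the increasing piecewise affine bijection whose $l$-th piece maps onto the $l$-th partition interval with slope $3^l\kappa_n$. The constant $\kappa_n>0$ is fixed by the total length $\varepsilon_n$. Put $\theta_n=0$ on $(-\infty,0]$. On the $l$-th piece, each coordinate of $\zeta_n\circ\theta_n$ has slope in $[3^l\kappa_n,3^{l+1}\kappa_n]$. Each coordinate is therefore convex on $(-\infty,\varepsilon_n]$ and strictly increasing on $[0,\varepsilon_n]$.

Define
$$\Phi(x)=\sum_{n\ge1}\zeta_n(\theta_n(\ell_n(x))),\qquad A=\{(x,\xi)\in\Delta\times[0,R]^I:\xi\ge\Phi(x)\}.$$
At each $x\in\Delta$, at most one term of the sum is nonzero. The coordinates of $\Phi$ are convex and lower semicontinuous, and they are continuous away from $x_\infty$. Hence $A$ is compact and convex.

*Step 3: the Pareto set.* We claim that
$$PMin(A|C)=\Big\{(x,\Phi(x)):x\in\Pi\cup\bigcup_n\Delta_n\Big\}. \tag{3.9}$$
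Every Pareto point has the form $(x,\Phi(x))$, and there are three cases.

- If $x\in\Pi$, no other point of $\Delta$ lies below $x$. So $(x,\Phi(x))$ is a Pareto point.
- If $x\in\Delta_n$ and $x'\in\Delta\setminus\{x\}$ lies below $x$, then $\ell_n(x')>\ell_n(x)\ge0$. Every coordinate of $\Phi$ is larger at $x'$ than at $x$, so $(x,\Phi(x))$ is again a Pareto point.
- For any other $x$, the second coordinate can be lowered slightly within $\Delta$ without entering a cap. Since $\Phi$ remains zero, $(x,\Phi(x))$ is dominated.

*Step 4: the closure.* The set $\Pi\cup\bigcup_n\Delta_n$ is compact, so the closure of (3.9) adds points only over $x_\infty$. Also, $\Phi(\Delta_n)=\zeta_n([0,L_n])$. By Step 1,
$$\operatorname{cl}PMin(A|C)=PMin(A|C)\cup\big(\{x_\infty\}\times z(K)\big).$$
The two sets on the right meet only at $(x_\infty,z(o))$.

Define a map $\rho$ from the closure to $K$ by
$$\rho(x,\xi)=\begin{cases}\gamma_n(\theta_n(\ell_n(x))),&x\in\Delta_n,\\ z^{-1}(\xi),&x=x_\infty,\\ o,&\text{otherwise.}\end{cases}$$
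This map is continuous where $x\ne x_\infty$, since $\gamma_n(0)=o$. The coordinates of $z(\rho(x,\xi))-\xi$ are bounded by $3/n$ in absolute value when $x\in\Delta_n$, and they vanish when $x$ lies in no cap. Hence $\rho$ is also continuous over $x_\infty$, and it is the required retraction. □

Our last example concerns the weak Pareto set, which is always closed when $A$ is closed.

**Example 3.10.** *There is a compact convex $A\subset\mathbb R^4$ for which $M=WMin(A|\mathbb R^4_+)$ is not contractible.*

Put $\sigma(p)=\sin^2(\pi/(2p))$ and $b_n=(1/n,(1-1/n)^2,2,2)$. Let $\Gamma$ be the closure of
$$\{(p,(1-p)^2,\sigma(p),1-\sigma(p)):0<p\le1\}\cup\{b_n:n\ge1\},$$
and let $A=\operatorname{conv}\Gamma$. The first two coordinates project $A$ onto the set $\Delta$ of (3.8). Denote the sum of the last two coordinates by $h$.

All points of $A$ over $\Pi$ belong to $M$. The points of $\Pi$ are extreme in $\Delta$, so the fiber of $A$ over each of them is the convex hull of the corresponding fiber of $\Gamma$. For $p=1/n$, this fiber is a segment $S_n$. Its last two coordinates run from $(2,2)$ to $(1,0)$ if $n$ is odd, and from $(2,2)$ to $(0,1)$ if $n$ is even. For $p\notin\Lambda:=\{0,1,\frac12,\frac13,\ldots\}$, the fiber is a single point with $h=1$.

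Suppose that $a\in A$ has $h(a)>1$ and does not lie over $\Pi$. A convex representation of $a$ gives positive weight to a point of $\Gamma$ ending in $(2,2)$. Replace this point by a point of $\Gamma$ with the same $p$ and with $h=1$. This strictly lowers the last two coordinates of $a$ and keeps the first two. Some point of $\Pi$ lies strictly below the projection of $a$, and mixing in a small weight of a point of $A$ over it lowers the first two coordinates as well. Hence $a\notin M$.

It follows that the first coordinate takes its values in $\Lambda$ on $M\cap\{h>1\}$. It is therefore constant along every path in this set.

Assume that $H:M\times[0,1]\to M$ is a homotopy from the identity to a constant map. Let $b=\lim_nb_n$, and let $t^*$ be the largest $t\in[0,1]$ such that $h(H(b,s))\ge2$ for all $s\le t$. For large $n$, the path $H(b_n,\cdot)$ stays in $\{h>1\}$ on $[0,t^*]$, so $H(b_n,t^*)\in S_n$. The segments $S_n$ are disjoint, so $t^*<1$, and therefore $h(H(b,t^*))=2$.

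On the other hand, letting $n\to\infty$ through odd and through even integers shows that the last two coordinates of $H(b,t^*)$ lie on both limiting segments. They must equal $(2,2)$, which gives $h(H(b,t^*))=4$, a contradiction.

We end the section by comparing these results with earlier ones.

**Remark 3.11.** Every closed pointed convex cone in $\mathbb R^m$ has a bounded base. Thus Corollary 3.4 contains Peleg's theorems [13] and gives the absolute retract property without closedness. In locally convex spaces, case (b) of Theorem 3.3 strengthens the arcwise connectedness in [11] to the extension of maps over all metric spaces, although [11] does not require local convexity. Theorem 3.7(ii) has its origin in the isolated Pareto point of [5]. It replaces $\ell_2^+$ by any cone without a bounded base in any reflexive space, and the point by any compact metric space.

Some ingredients of the proofs are classical. The local conical structure of polytopes used in Lemma 3.2 goes back to Gale, Klee and Rockafellar [7]. The successive approximation in Theorem 3.3 follows the pattern of Michael's selection theorem [12]. Optimizing a strictly convex monotone function over $A_y$, as in Theorem 3.8, is a standard device in contractibility proofs (see [9, 13]). The final argument of Example 3.10 is familiar from noncontractible dendroids.

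Finally, [14, Theorem 3.2] asserts closedness of the Pareto solution set under assumptions that are satisfied by $F(x)=\{x\}$ on a compact convex set $D$. That assertion needs further hypotheses, as the example in [8] and Theorem 3.9 show.

## 4. Conclusion

For a closed pointed convex cone, the Pareto set of a nonempty metrizable compact convex set is an absolute retract. Its closure is path connected, but neither the closure nor the weak Pareto set need be contractible. For bounded closed convex sets in a reflexive Banach space, a bounded base decides between Pareto sets that are always absolute retracts and Pareto sets with arbitrary compact open pieces. Our results do not settle connectedness for general nonmetrizable compact convex sets when the cone has no strictly positive functional.
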